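# Bellman Error Based Feature Generation from Off-Policy Samples: A Sharp Threshold for the Projection Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Bellman error basis functions generated by random projections can be fitted to off-policy data without divergence. For 1-sparse feature spaces the worst-case answer is exact. The method converges in mean square on every sample in which no state has frequency above $1/N$ if and only if the projection size satisfies $d+1<(1-\gamma^2)N$. Small projections are therefore safe, and large ones are not. No mixing, coverage or distribution shift condition is needed, and away from the threshold our rate is tight up to a constant. The proof rests on a maximum principle for the second moments of the iteration. We also show that the guarantee fails for 2-sparse features.

## 1 Introduction

Bellman Error Basis Functions (BEBFs) improve a value estimate by adding features that approximate its Bellman error [2]. Fard et al. [1] generate them by compression. Each iteration of their algorithm, CBEBF, draws a new Gaussian projection to $d$ dimensions, regresses the temporal differences on the projected features, and adds the fit to the estimate. Their analysis concerns one iteration on a rapidly mixing on-policy trajectory, and it needs $d$ large enough for the fit to be accurate.

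The algorithm can be run on any batch of transitions. It then combines bootstrapping, function approximation and off-policy sampling, the classical recipe for divergence [3, 4]. Random features appear to make matters worse. Every iteration writes noise into the values of states that are rarely or never sampled, and the next iteration treats that noise as part of its target. For which projection sizes is this loop stable, whatever the dynamics? To our knowledge the question has not been studied.

We answer it for 1-sparse spaces, which include all discretizations by a single partition. Let $\mu_{\max}$ be the largest frequency of a state in the sample and $\gamma$ the discount factor. We prove that the unmodified algorithm converges geometrically whenever
$$(d+1)\,\mu_{\max}<1-\gamma^2 .$$
The condition does not involve the transition kernel, the dimension of the feature space, or the frequencies of the rare states. It allows $d=1$, where each generated feature is nearly orthogonal to the Bellman error.

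Our worst-case analysis shows that the condition cannot be relaxed, even by one dimension. It also shows that with two tilings the algorithm can diverge at every step size, however small $d$ and $\mu_{\max}$ are.

## 2 Notations and Background

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. The largest absolute entry of a matrix $K$ is $\|K\|_{\max}$.

Except in Theorem 6, the state space $\mathcal X$ consists of $D$ orthonormal feature vectors. These are the unit-norm 1-sparse features of [1]. The algorithm need not know the basis.

### 2.1 Markov Decision Process and Off-Policy Samples

We evaluate a fixed policy with discount factor $\gamma\in[0,1)$ from transitions $(x_t,r_t,x'_t)_{t=1}^n$. Nothing is assumed about how they were collected. The sample is held fixed, and all expectations are over the projections.

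Let $\mu_x$ be the fraction of transitions that start at $x$. Put $S=\{x:\mu_x>0\}$ and $U=\mathcal X\setminus S$, and let $\mu_{\min},\mu_{\max}$ be the extreme values of $\mu$ on $S$. Let $r\in\mathbb R^S$ hold the average rewards and $P\in\mathbb R^{S\times\mathcal X}$ the transition frequencies. Our results hold for every probability vector $\mu$ and every nonnegative $P$ with row sums at most one. They therefore also cover weighted samples, terminal transitions and exact expectations.

For $V\in\mathbb R^{\mathcal X}$, the *Bellman error* on $S$ is
$$e_V=r-AV,\qquad (AV)(x)=V(x)-\gamma\sum_{z}P_{xz}V(z).$$
Let $\bar V$ be the unique solution of $AV=r$ that vanishes on $U$. This is the value function of the empirical model.

### 2.2 Bellman Error Based Feature Generation

The TD-errors are $\delta_t=r_t+\gamma V(x'_t)-V(x_t)$. Their average over the transitions from $x$ is $e_V(x)$.

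Parr et al. [2] showed that a feature within a small angle of the Bellman error tightens the approximation bound. Their argument uses the stationary distribution, as does the analysis of Krylov–Bellman boosting [5]. Boosted fitted Q-iteration [6] allows other distributions, through concentrability coefficients. Work on LSTD with random features [7, 8] keeps one projection throughout.

Off-policy, fitted iteration is stable for averagers [9]. For fixed linear features, Perdomo et al. [10] characterize its stability by a spectral radius that depends on the dynamics. For updates $V\leftarrow V+\Pi e_V$, Achiam et al. [11] give a criterion that is uniform over the dynamics. It requires $(1+\gamma)\sum_{y\ne x}|\Pi_{xy}|\le(1-\gamma)\Pi_{xx}$. A random projection on $N\gg d$ equally weighted states is far from satisfying this: its diagonal is about $d/N$, and its absolute row sums are of order $\sqrt d$. General bounds for contractive stochastic approximation [12] use step sizes that shrink with the contraction gap, which here is of order $(1-\gamma)d\mu_{\min}$.

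Randomized linear solvers are also related. Sketch-and-project [13] is nonexpansive at every step in a Euclidean norm. Randomized relaxation for diagonally dominant systems [14] updates one coordinate at a time. The iteration studied here has neither property.

### 2.3 Random Projections and Leverage

Let $\Phi\in\mathbb R^{D\times d}$ have independent centred Gaussian entries of equal variance. Least-squares predictions do not depend on that variance, so we set it to one. The compressed features $\phi_x=\Phi^Tx$ are then independent $\mathcal N(0,I_d)$ vectors. We assume $|S|\ge d+2$, which is automatic when $(d+1)\mu_{\max}<1$.

Regressing the TD-errors on these features gives the function $\Pi e_V$, where
$$\Pi_{xy}=\mu_y\,\phi_x^TG^{-1}\phi_y\quad(x\in\mathcal X,\ y\in S),\qquad G=\sum_{y\in S}\mu_y\phi_y\phi_y^T .$$
Define the expected leverage and its flatness by
$$\ell_x=\mathbb E\,\phi_x^TG^{-1}\phi_x,\qquad \ell^*=\max_{x\in\mathcal X}\ell_x,\qquad \omega=\min_{x\in S}\ell_x/\ell^* .$$
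These depend only on $\mu$ and $d$. The following lemma is proved in the appendix.

**Lemma 1.** *The leverages are finite, and:*

*(a) $\omega\ge1-(d+1)\mu_{\max}$.*

*(b) $\ell^*\ge d$, and $\mu_x\ell_x\ge d\mu_{\min}$ for all $x\in S$.*

*(c) For distinct $x,y\in S$, $\ \mathbb E[\Pi_{xx}\Pi_{yy}+\Pi_{xy}\Pi_{yx}]\le\min(\mu_x\ell_x,\mu_y\ell_y)$.*

Thus a small projection gives nearly the same leverage to every state, sampled or not. This flatness will take the place of a coverage assumption.

## 3 Compressed Linear BEBFs on Off-Policy Samples

We state the algorithm with a step size $\alpha\in(0,1]$. The case $\alpha=1$ is the algorithm of [1] with a constant projection size.

> **Algorithm 1: Compressed BEBFs**
>
> **Input:** transitions $(x_t,r_t,x'_t)_{t=1}^n$, projection size $d$, step size $\alpha$.
>
> Set $w_0=0$. For $m=0,1,2,\dots$:
> 1. Draw an independent Gaussian matrix $\Phi\in\mathbb R^{D\times d}$.
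> 2. Compute $\delta_t=r_t+\gamma\langle x'_t,w_m\rangle-\langle x_t,w_m\rangle$.
> 3. Find the $u$ that minimizes $\sum_t(\langle\Phi^Tx_t,u\rangle-\delta_t)^2$.
> 4. Set $w_{m+1}=w_m+\alpha\Phi u$.

Write $V_m(x)=\langle x,w_m\rangle$ and $e_m=e_{V_m}$. With independent copies $\Pi_m$ of $\Pi$,
$$V_{m+1}=V_m+\alpha\Pi_me_m,\qquad e_{m+1}=(I-\alpha A\Pi_m)e_m. \tag{1}$$

### Convergence Analysis

The next theorem bounds the Bellman error over the whole run.

**Theorem 2.** *Suppose that*
$$g=\min\{(2-\alpha)\omega-\alpha\gamma^2,\ 1-\gamma^2\}>0,$$
*and let $\epsilon=\alpha d\mu_{\min}\,g/8$. Then for every $P$, every $r$ and every $x\in S$,*
$$\sum_{m\ge0}(1-\epsilon)^{-m}\,\mu_x\,\mathbb E\,e_m(x)^2\le\frac{14\,\|\bar V\|_\infty^2}{\alpha d\,g\,(1-\gamma)} . \tag{2}$$
*The estimates converge almost surely and in mean square to a function $V_\infty$ with zero Bellman error on $S$, and $\mathbb EV_\infty=\bar V$. If no transition leads from $S$ to $U$, then for $x\in S$,*
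$$\mathbb E\,(V_m(x)-\bar V(x))^2\le\frac{14\,\|\bar V\|_\infty^2}{\alpha d\mu_{\min}\,g\,(1-\gamma)^3}\,(1-\epsilon)^m. \tag{3}$$

The full proof is in the appendix. In outline, the mean of (1) is a damped value iteration, so the difficulty lies in the variance. We consider the accumulated covariance between the update at one state and the error at another. Each off-diagonal entry of this matrix is, up to signs and a source term, a discounted average of other entries. The diagonal therefore controls the whole matrix, and the leverages control the diagonal. No Euclidean norm of $P$ is ever used.

For $\alpha=1$, Lemma 1 gives $g\ge1-\gamma^2-(d+1)\mu_{\max}$, which is the condition stated in the introduction. For $\alpha=1/2$, the condition $(d+1)\mu_{\max}\le2/3$ suffices at every discount factor. If $\mu$ is uniform on $\mathcal X$, then $\omega=1$ and every $d\le D-2$ works, although $\|\gamma P\|$ can be as large as $\gamma\sqrt D$.

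The rate is tight up to a constant when $\alpha=1$ and $(d+1)\mu_{\max}\le(1-\gamma^2)/2$. In that range $\epsilon\ge(1-\gamma)d\mu_{\min}/16$. For the converse, let every sampled state move to itself, and let $y$ be the rarest one. Since $\mathbb E\Pi$ is diagonal (Lemma 7), we have $\mathbb Ee_m(y)=(1-(1-\gamma)\mu_y\ell_y)^me_0(y)$. Also $\sum_x\mu_x\ell_x=d$ gives $\ell_y\le d/\omega\le2d$. Hence
$$\mathbb Ee_m(y)^2\ge\big(1-2(1-\gamma)d\mu_{\min}\big)^{2m}e_0(y)^2 .$$

The reason the dynamics drop out is easiest to see in continuous time. There the same argument gives a sharp inequality for arbitrary Markov chains, which we have not found in the literature.

**Lemma 3.** *Let $p_t(x,y)$ be the transition function of a finite continuous-time Markov chain that leaves $x$ at rate $q_x$. Then*
$$\int_0^\infty\sum_y\big(\partial_tp_t(x,y)\big)^2\,dt\le q_x .$$
*Equality holds if $x$ jumps to a single absorbing state.*

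To interpret this, add independent unit noise to the values of all states. The left side is then the total expected squared drift that the noise causes at $x$. No arrangement of the transitions can push it above the update rate at $x$.

## 4 Worst-Case Analysis

We first give a sample on which the error can be computed exactly.

**Theorem 4.** *Let $\mu$ be uniform on $N\ge d+2$ states, each of which moves to its own unsampled state, and let $r\neq0$. Put $g_0=(2-\alpha)\big(1-\frac{d+1}N\big)-\alpha\gamma^2$.*

*(a) For every $m$,*
$$\mathbb E\|e_m\|^2=\Big(1-\frac{\alpha d\,g_0}{N-d-1}\Big)^m\|r\|^2 .$$

*(b) Let $\alpha=1$ and $d/N\to p\in(1-\gamma^2,1)$. For all large $N$, $\|e_m\|\to\infty$ almost surely.*

*(c) Let $g_0<0$. If the successor states are given self-loops and sufficiently small positive weights, then $\mathbb E\|e_m\|^2$ is still unbounded for some reward vector.*

Part (a), Lemma 1(a) and Theorem 2 together give the threshold.

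**Corollary 5.** *Let $\alpha=1$ and $1\le d\le N-2$. The Bellman error of Algorithm 1 tends to zero in mean square on every sample with $\mu_{\max}\le1/N$ if and only if*
$$d+1<(1-\gamma^2)N .$$

For example, take $\gamma=0.99$ and $N=10^4$. Every size from 1 to 197 converges on all such samples, and size 198 does not.

We next show that 1-sparsity cannot be dropped. The example is a tile-coded relative of Baird's star [3]. Tile the grid $\{0,\dots,L\}^2$ once by rows and once by columns. State $(i,j)$ has feature vector $(a_i+b_j)/\sqrt2$, where all the $a_i$ and $b_j$ are orthonormal.

**Theorem 6.** *Let $\mu$ be uniform on the $2L$ states $(i,0)$ and $(0,j)$ with $i,j\ge1$. Let each move to $(0,0)$ with reward 1. If $\gamma>\frac12+\frac1{2L}$, then for every $d\le2L-2$ and every $\alpha>0$ there is $\lambda>0$ such that $\mathbb Ee_m=(1+\lambda)^m\mathbf 1$.*

Here $\mu_{\max}$ can be arbitrarily small. The $2L+1$ feature vectors involved are linearly independent, so the Bellman error is linear in the features, as assumed in [1].

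## 5 Discussion

In the on-policy analysis of [1], the projection must be large enough to control the bias. Off-policy, on 1-sparse spaces, stability imposes an upper limit on its size, and we have found that limit exactly in the worst case. Below it, the algorithm converges with unit steps under arbitrary distribution shift.

When $U$ is empty, the proof of Theorem 2 uses only $P_{xx}\ge0$ and $\sum_z|P_{xz}|\le1$. It therefore applies to any strictly row diagonally dominant linear system, after each row is divided by its diagonal entry.

The threshold is exact over the class of samples with a given bound on $\mu_{\max}$. A particular sample may tolerate larger projections. When transitions leave the sampled set, the limit is random and only its mean equals $\bar V$. We have not addressed the statistical error of $\bar V$, which does not depend on the projections. Extending the result to the Bellman optimality operator remains open, since our argument needs a fixed transition matrix.

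# Appendix

We begin with the moments of the random regression matrix, which are used in all the later bounds.

## 6 Moment Bounds for Gaussian Projections

We use two standard facts.

**(F1)** Let $W$ be a $d\times d$ standard Wishart matrix with $N\ge d+2$ degrees of freedom. Then $\mathbb E\operatorname{tr}W^{-1}=d/(N-d-1)$. For fixed $z\ne0$, the ratio $\|z\|^2/(z^TW^{-1}z)$ has law $\chi^2_{N-d+1}$ [15, Section 3.2].

**(F2)** If $u\sim\mathcal N(0,\Lambda)$ with $\Lambda$ invertible, and $h$ is smooth and bounded with bounded gradient, then $\mathbb E\nabla h(u)=\mathbb E[\Lambda^{-1}u\,h(u)]$. This is Gaussian integration by parts.

**Proof of Lemma 1.** Since $G\succeq\mu_{\min}\sum_{y\in S}\phi_y\phi_y^T$, fact (F1) shows that $\tau=\mathbb E\operatorname{tr}G^{-1}$ is finite. For $x\in U$ we have $\ell_x=\tau$. For $x\in S$, the matrix $G_x=G-\mu_x\phi_x\phi_x^T$ is almost surely invertible and is independent of $\phi_x$.

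*(a)* Given the other features, the map
$$\phi_x\mapsto G^{-1}\phi_x=\frac{G_x^{-1}\phi_x}{1+\mu_x\phi_x^TG_x^{-1}\phi_x}$$
is bounded with bounded derivatives. Its divergence is
$$\operatorname{tr}G^{-1}-\mu_x\phi_x^T\Theta(G)\phi_x,\qquad\text{where }\ \Theta(G)=(\operatorname{tr}G^{-1})G^{-1}+G^{-2}.$$
Put $f_x=\mathbb E\,\phi_x^T\Theta(G)\phi_x\ge0$. Then
$$\sum_{x\in S}\mu_xf_x=\mathbb E\operatorname{tr}(\Theta(G)G)=(d+1)\tau,\qquad \ell_x=\tau-\mu_xf_x, \tag{4}$$
where the second identity is (F2). In particular $\ell^*\le\tau$.

We claim that $\mu_x\ge\mu_y>0$ implies $f_x\le f_y$ and $\ell_x\le\ell_y$. Let $B=\phi_x\phi_x^T-\phi_y\phi_y^T$. Exchanging $\phi_x$ and $\phi_y$ preserves the joint law and sends $(G,B)$ to $(G',-B)$, where $G'=G-(\mu_x-\mu_y)B$. Hence
$$f_x-f_y=\tfrac12\,\mathbb E\operatorname{tr}\big[(\Theta(G)-\Theta(G'))B\big].$$
Every $H$ on the segment from $G'$ to $G$ is positive definite. With $\tilde B=H^{-1/2}BH^{-1/2}$,
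$$-\frac{d}{ds}\operatorname{tr}[\Theta(H+sB)B]\Big|_{s=0}
=\operatorname{tr}(H^{-1}\tilde B)\operatorname{tr}\tilde B+\operatorname{tr}H^{-1}\operatorname{tr}\tilde B^2+2\operatorname{tr}(H^{-1}\tilde B^2).$$
The matrix $\tilde B$ has at most one positive and one negative eigenvalue, so $|\operatorname{tr}\tilde B|\le\|\tilde B\|$. Also $|\operatorname{tr}(H^{-1}\tilde B)|\le\|\tilde B\|\operatorname{tr}H^{-1}$ and $\|\tilde B\|^2\le\operatorname{tr}\tilde B^2$. The right side is therefore nonnegative, and $f_x\le f_y$. The same argument with $G^{-1}$ in place of $\Theta(G)$ has right side $\operatorname{tr}\tilde B^2$, and gives $\ell_x\le\ell_y$.

A state of weight $\mu_{\max}$ thus minimizes both $f$ and $\ell$ over $S$. By (4), its value of $f$ is at most $(d+1)\tau$. So $\min_S\ell_x\ge\tau(1-(d+1)\mu_{\max})$, which proves (a).

*(b)* We have $\sum_x\mu_x\ell_x=d$. By the claim, a state $y$ of weight $\mu_{\min}$ has $\ell_y\ge d$.

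For $x\in S$, write $\Pi_{xx}=q/(1+q)$ with $q=\mu_x\phi_x^TG_x^{-1}\phi_x$. This is nondecreasing in $\mu_x$ and nonincreasing in the other weights. Exchanging the weights of $x$ and $y$ can therefore only decrease $\Pi_{xx}$, and it gives $\Pi_{xx}$ the original law of $\Pi_{yy}$. Thus $\mu_x\ell_x\ge\mu_y\ell_y\ge d\mu_{\min}$.

*(c)* Put $u=\sqrt{\mu_x}\,G_x^{-1/2}\phi_x$, $v=\sqrt{\mu_y}\,G_x^{-1/2}\phi_y$ and $s=1+\|u\|^2$. The Sherman–Morrison formula gives
$$1-\Pi_{xx}=\frac1s,\qquad\Pi_{yy}=\|v\|^2-\frac{\langle u,v\rangle^2}s,\qquad\Pi_{xy}\Pi_{yx}=\frac{\langle u,v\rangle^2}{s^2}.$$
Therefore
$$\Pi_{yy}-\Pi_{xx}\Pi_{yy}-\Pi_{xy}\Pi_{yx}=\frac{\|v\|^2}s-\frac{2\langle u,v\rangle^2}{s^2}=\Big\langle v,\nabla_u\frac{\langle u,v\rangle}s\Big\rangle .$$
Condition on all features except $\phi_x$. Then $v$ is fixed and $u$ is a centred Gaussian vector. Use orthonormal coordinates in which its covariance is $\operatorname{diag}(\sigma_i^2)$. By (F2) and the sign symmetry of each $u_i$, the conditional expectation of the last display is
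$$\sum_i v_i^2\,\sigma_i^{-2}\,\mathbb E[u_i^2/s]\ge0 .$$
Since $\mathbb E\Pi_{yy}=\mu_y\ell_y$, this proves one of the two bounds. The other follows by exchanging $x$ and $y$. ∎

For $x\in S$ put $p_x=\alpha\mu_x\ell_x$, and let $p_{\min}$ be their minimum. For a positive semidefinite $R\in\mathbb R^{S\times S}$ put $\varrho(R)=\max_x\mu_xR_{xx}$.

**Lemma 7.** *The matrix $M=\alpha\,\mathbb E\Pi$ has $M_{xx}=p_x$ for $x\in S$, and all its other entries vanish. For positive semidefinite $R$, the matrix $\Sigma=\Sigma(R)=\alpha^2\,\mathbb E[\Pi R\Pi^T]$ satisfies:*

- *$0\le\Sigma_{xx}\le\alpha^2\ell_x\varrho(R)$ for all $x\in\mathcal X$;*
- *$\Sigma_{xy}=\beta_{xy}R_{xy}$ with $\beta_{xy}\le\min(p_x,p_y)$, for distinct $x,y\in S$;*
- *$\Sigma_{xy}=0$ for all other pairs $x\neq y$.*

**Proof.** By the definition of $G$,
$$\sum_{y\in S}\Pi_{xy}^2/\mu_y=\phi_x^TG^{-1}\phi_x, \tag{5}$$
so $\Pi$ is square integrable. The law of the features is invariant under changing the sign of any one $\phi_x$. Hence $\mathbb E\Pi_{xy}$ and $\mathbb E[\Pi_{xa}\Pi_{yb}]$ vanish unless every index occurs an even number of times. This gives the form of $M$ and the third item.

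It also gives $\Sigma_{xx}=\alpha^2\sum_y\mathbb E[\Pi_{xy}^2]R_{yy}$, which (5) bounds as stated. Finally, it gives $\beta_{xy}=\alpha^2\,\mathbb E[\Pi_{xx}\Pi_{yy}+\Pi_{xy}\Pi_{yx}]$, and we apply Lemma 1(c) and $\alpha\le1$. ∎

## 7 Proof of Theorem 2

By (1), the matrices $\mathbb E[e_me_m^T]$ evolve under the following linear map on symmetric matrices:
$$\mathcal L(R)=\mathbb E\big[(I-\alpha A\Pi)R(I-\alpha A\Pi)^T\big]=R-AMR-RM^TA^T+A\Sigma(R)A^T .$$
Lemma 1(b) and the definition of $g$ give
$$\epsilon\le g\,p_{\min}/8,\qquad g\le1-\gamma^2\le2(1-\gamma). \tag{6}$$
The main estimate is the following lemma, proved in Section 7.2.

**Lemma 8.** *Under the conditions of Theorem 2, suppose that $R\succeq0$ and $v\in\mathbb R^{\mathcal X}$ satisfy*
$$(1-\epsilon)R-\mathcal L(R)=Avv^TA^T. \tag{7}$$
*Then $\varrho(R)\le14\|v\|_\infty^2/(\alpha dg(1-\gamma))$.*

**Proof of Theorem 2.** We first show that $\mathcal L$ has spectral radius below $1-\epsilon$. For $s\in[0,1]$, let $\mathcal L_s$ be the map obtained by replacing $P$ with $sP$. Lemma 8 applies to each $\mathcal L_s$ with the same $g$ and $\epsilon$.

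At $s=0$, the matrix $A\Pi$ is an orthogonal projection for the norm $\|e\|_\mu^2=\sum_x\mu_xe(x)^2$. Hence
$$\mathbb E\|(I-\alpha A\Pi)e\|_\mu^2=\|e\|_\mu^2-(2-\alpha)\sum_x\mu_xp_xe(x)^2\le(1-p_{\min})\|e\|_\mu^2 .$$
The matrices $ee^T$ span the symmetric matrices, so $\mathcal L_0$ has spectral radius at most $1-p_{\min}<1-\epsilon$.

Suppose that the radius of $\mathcal L_1$ is at least $1-\epsilon$. By continuity, some $\mathcal L_s$ has radius exactly $1-\epsilon$. A linear map that preserves a closed, pointed, convex cone with nonempty interior has an eigenvector in that cone whose eigenvalue is the spectral radius [16, Chapter 1, Theorem 3.2]. So there is a nonzero $R\succeq0$ with $\mathcal L_s(R)=(1-\epsilon)R$. Lemma 8 with $v=0$ forces the diagonal of $R$ to vanish, which is a contradiction.

It follows that the series
$$R=\sum_{m\ge0}(1-\epsilon)^{-m-1}\,\mathbb E[e_me_m^T]$$
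converges. Since $e_0=r=A\bar V$, it satisfies (7) with $v=\bar V$. Lemma 8 now gives (2).

By (2) and Lemma 7, the increments $\alpha\Pi_me_m$ have geometrically decaying second moments. Thus $V_m$ converges almost surely and in mean square, and $AV_\infty=r$. The increments have mean zero on $U$, so $\mathbb EV_\infty$ vanishes there and equals $\bar V$.

If no transition leads to $U$, then $\bar V-V_m=(I-\gamma P_{SS})^{-1}e_m$ on $S$. This inverse has absolute row sums at most $1/(1-\gamma)$. Minkowski's inequality and (2) give (3). ∎

### 7.1 Factoring the Second Moment Equation

Let $J\in\mathbb R^{\mathcal X\times S}$ equal $(I-\gamma P_{SS})^{-1}$ on the rows in $S$ and zero on the rows in $U$. Then
$$AJ=I,\qquad\|J\|_\infty\le\frac1{1-\gamma},\qquad\|JA\|_\infty\le2. \tag{8}$$
For the last bound, note that the nonzero rows of $JA$ form the matrix $[\,I,\ -\gamma(I-\gamma P_{SS})^{-1}P_{SU}\,]$, and that $\gamma P_{SU}\mathbf 1\le(I-\gamma P_{SS})\mathbf 1$.

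The next lemma rewrites a Lyapunov equation in terms of an antisymmetric unknown. This device is familiar from linear diffusions [17].

**Lemma 9.** *Let $Z\in\mathbb R^{\mathcal X\times\mathcal X}$ be symmetric, and let $Y\in\mathbb R^{\mathcal X\times S}$ satisfy $AY+Y^TA^T=AZA^T$. Then there is $K\in\mathbb R^{\mathcal X\times\mathcal X}$ with*
$$KA^T=Y,\qquad K+K^T=Z,\qquad K_{xy}=Z_{xy}/2\ \text{ for }x,y\in U .$$

**Proof.** Put $B=Y-ZA^T/2$. By hypothesis $AB$ is antisymmetric, and hence so is
$$\Omega=BJ^T-JB^T-J(AB)J^T .$$
Using $AJ=I$, we get $\Omega A^T=B-J\big((AB)^T+AB\big)=B$. The $U\times U$ block of $\Omega$ vanishes because $J$ has zero rows on $U$. Take $K=Z/2+\Omega$. ∎

### 7.2 Bounding the Second Moments by a Maximum Principle

**Proof of Lemma 8.** Write $C=vv^T$, $c=\|v\|_\infty^2$, $\varrho=\varrho(R)$ and $F=JR$. Equation (7) is the hypothesis of Lemma 9 with $Y=MR-\frac\epsilon2F$ and $Z=\Sigma(R)+C$. We obtain $K$ with
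$$KA^T=MR-\tfrac\epsilon2F,\qquad K+K^T=\Sigma(R)+C. \tag{9}$$
Let $\kappa=\|K\|_{\max}$.

*Step 1: the term containing $\epsilon$.* Multiplying the first identity in (9) by $J^T$ gives
$$K(JA)^T=(M-\tfrac\epsilon2J)F^T .$$
By (8), the entries on the left are at most $2\kappa$ in absolute value. Evaluating at a position where $F^T$ has its largest absolute entry gives
$$\Big(p_{\min}-\frac{\epsilon}{2(1-\gamma)}\Big)\|F\|_{\max}\le2\kappa .$$
By (6), the bracket is at least $p_{\min}/2$, and so $\frac\epsilon2\|F\|_{\max}\le g\kappa/4$.

For $x\in\mathcal X$ and $y\in S$, define
$$a_{xy}=\gamma\sum_zP_{yz}K_{xz}-\tfrac\epsilon2F_{xy}.$$
Then $|a_{xy}|\le\gamma'\kappa$, where $\gamma'=\gamma+g/4\le(1+\gamma)/2$. For $y\in S$, the first identity in (9) reads
$$K_{xy}=a_{xy}+p_xR_{xy}\quad(x\in S),\qquad K_{xy}=a_{xy}\quad(x\in U). \tag{10}$$

*Step 2: off-diagonal entries.* We claim that
$$|K_{xy}|\le\gamma'\kappa+c\qquad\text{whenever }x\ne y. \tag{11}$$
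Suppose first that $x,y\in S$. By (9) and Lemma 7, $K_{xy}+K_{yx}=\beta_{xy}R_{xy}+C_{xy}$. Substituting (10) gives
$$(p_x+p_y-\beta_{xy})R_{xy}=C_{xy}-a_{xy}-a_{yx}.$$
Consequently
$$K_{xy}=(1-\theta)a_{xy}-\theta a_{yx}+\theta C_{xy},\qquad\theta=\frac{p_x}{p_x+p_y-\beta_{xy}} .$$
Since $\beta_{xy}\le p_y$, we have $\theta\in(0,1]$, and (11) follows.

If $x\in U$ and $y\in S$, then $K_{xy}=a_{xy}$ and $K_{yx}=C_{xy}-a_{xy}$. If $x,y\in U$, then $K_{xy}=C_{xy}/2$. So (11) holds in every case.

*Step 3: diagonal entries.* By (9) and Lemma 7,
$$0\le K_{xx}\le\tfrac12(\alpha^2\ell_x\varrho+c). \tag{12}$$
If $\kappa$ is attained off the diagonal, then (11) gives $\kappa\le2c/(1-\gamma)$. Otherwise (12) applies. In both cases,
$$\kappa\le\tfrac12\alpha^2\ell^*\varrho+\frac{2c}{1-\gamma}. \tag{13}$$

*Step 4: closing the bound.* Choose $x\in S$ with $\mu_xR_{xx}=\varrho$. By (11) and $K_{xx}\ge0$, every entry in row $x$ of $K$ is at least $-(\gamma'\kappa+c)$. Therefore
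$$-a_{xx}\le\gamma(\gamma'\kappa+c)+g\kappa/4\le(\gamma^2+g/2)\kappa+c .$$
Equation (10) gives $\alpha\ell_x\varrho=p_xR_{xx}=K_{xx}-a_{xx}$. Insert (12) and (13), and use $\gamma^2+g/2\le1$. This yields
$$\frac{\alpha\varrho}2\Big[(2-\alpha)\ell_x-\alpha(\gamma^2+g/2)\ell^*\Big]\le\frac{3c}2+\frac{2c}{1-\gamma}\le\frac{7c}{2(1-\gamma)} .$$
The bracket is at least $\ell^*[(2-\alpha)\omega-\alpha\gamma^2-g/2]\ge dg/2$, which proves the lemma. ∎

## 8 Proof of the Drift Inequality and the Divergence Results

### 8.1 Proof of Lemma 3

Let $Q$ be the generator and put $B=\delta I-Q$ with $\delta>0$. Define
$$\Lambda=\int_0^\infty e^{-tB}e^{-tB^T}dt,\qquad K=B\Lambda .$$
Then $K+K^T=I$, and $KB^T=B\Lambda B^T$ is symmetric. For $x\neq y$, compare the entries $(x,y)$ and $(y,x)$ of $KB^T$, and use $K_{yx}=-K_{xy}$:
$$(q_x+q_y+2\delta)K_{xy}=\sum_{z\ne y}Q_{yz}K_{xz}-\sum_{z\ne x}Q_{xz}K_{yz}.$$
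The right side is at most $(q_x+q_y)\|K\|_{\max}$ in absolute value. So the largest entry of $K$ lies on the diagonal, and $\|K\|_{\max}=1/2$. Hence
$$\int_0^\infty\sum_y(Be^{-tB})_{xy}^2\,dt=(KB^T)_{xx}\le\tfrac12\sum_z|B_{xz}|=q_x+\delta/2 .$$
Let $\delta\to0$ and apply Fatou's lemma. In the stated equality case, the integral is $\int_0^\infty2q_x^2e^{-2q_xt}dt=q_x$. ∎

### 8.2 Proof of Theorem 4

Let $\Phi_S,\Phi_U\in\mathbb R^{N\times d}$ hold the compressed features of the sampled states and of their successors. Put $W=\Phi_S^T\Phi_S$ and $H=\Phi_SW^{-1}\Phi_S^T$. One iteration sends a unit vector $e$ to
$$e'=(I-\alpha H)e+\alpha\gamma\Phi_Uu,\qquad u=W^{-1}\Phi_S^Te .$$
Write $\Phi_S=OW^{1/2}$, where $O$ is a uniformly distributed orthonormal frame independent of $W$. Then $h=\|He\|^2=\|O^Te\|^2$ has law $\mathrm{Beta}(d/2,(N-d)/2)$. By (F1), $\|u\|^2=h/\chi$ with $\chi\sim\chi^2_{N-d+1}$ independent of $h$. Given $\Phi_S$, the vector $\Phi_Uu$ has law $\mathcal N(0,\|u\|^2I_N)$. Thus $\|e'\|^2$ has the law of
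$$\xi=\Big(\sqrt{1-\alpha(2-\alpha)h}+\alpha\gamma\sqrt{h/\chi}\;\zeta\Big)^2+\alpha^2\gamma^2\,\frac{h\chi'}{\chi},$$
where $\zeta\sim\mathcal N(0,1)$, $\chi'\sim\chi^2_{N-1}$, and all four variables are independent. This law does not depend on $e$. So $\|e_m\|^2/\|r\|^2$ is a product of $m$ independent copies of $\xi$.

*(a)* We compute
$$\mathbb E\xi=1-\frac{\alpha(2-\alpha)d}N+\frac{\alpha^2\gamma^2d}{N-d-1}=1-\frac{\alpha d\,g_0}{N-d-1}.$$

*(b)* As $N\to\infty$, $\xi$ tends in probability to $1-p+\gamma^2p/(1-p)$, which exceeds one. The mean $\mathbb E\xi$ stays bounded, and so does
$$\mathbb E\xi^{-1}\le\gamma^{-2}\,\mathbb E\frac{\chi}{h\chi'}=\frac{(N-d+1)(N-2)}{\gamma^2(d-2)(N-3)} .$$
Hence $\log\xi$ is uniformly integrable, and $\mathbb E\log\xi>0$ for large $N$. The strong law of large numbers proves the claim.

*(c)* Work on the $2N$ states involved. Give the original states weight $(1-\delta)/N$ and their successors weight $\delta/N$, with $0\le\delta\le1/2$. Let $P$ include the self-loops. Regard the regression matrix $\Pi^\delta$ as square, with zero columns at the successors when $\delta=0$.

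Each iteration multiplies the value error by $I-\alpha\Pi^\delta(I-\gamma P)$. Let $G_0$ be the matrix $G$ at $\delta=0$. By (5), $(\Pi^\delta_{xy})^2\le2\phi_x^TG_0^{-1}\phi_x$, which is integrable. By dominated convergence, the second moment map of the value error is continuous in $\delta$.

By (a), its spectral radius exceeds one at $\delta=0$, and hence for small $\delta>0$. Some initial error $\bar V$ then has unbounded second moments. Take $r=(I-\gamma P)\bar V$. Since $I-\gamma P$ is invertible, $\mathbb E\|e_m\|^2$ is also unbounded. ∎

### 8.3 Proof of Theorem 6

Let $\bar x=\sum_x\mu_xx$ and $\Gamma=\sum_x\mu_xxx^T$, and let $x_0$ be the feature vector of $(0,0)$. Direct computation gives
$$\langle x,\bar x\rangle=\frac{L+1}{4L}\quad(x\in S),\qquad\langle x_0,\bar x\rangle=\frac12 .$$
In particular, $\bar x$ is an eigenvector of $\Gamma$.

The matrix $T=\mathbb E[\Phi(\Phi^T\Gamma\Phi)^{-1}\Phi^T]$ is finite by (F1), because $\Gamma$ has rank $2L\ge d+2$. By rotation invariance and sign symmetry, $T$ is diagonal with positive diagonal in every orthonormal eigenbasis of $\Gamma$. So $T\bar x=\sigma\bar x$ for some $\sigma>0$.

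The mean weight update is $\alpha T\sum_x\mu_x\,\mathbb E[e_m(x)]\,x$. If $\mathbb Ee_m=b\mathbf 1$, it equals $\alpha\sigma b\,\bar x$, and therefore
$$\mathbb Ee_{m+1}=(1+\lambda)\,b\,\mathbf 1,\qquad\lambda=\alpha\sigma\Big(\frac\gamma2-\frac{L+1}{4L}\Big)>0 .$$
Since $e_0=\mathbf 1$, the theorem follows by induction. ∎

## References

[1] M. Milani Fard, Y. Grinberg, A. Farahmand, J. Pineau and D. Precup. Bellman error based feature generation using random projections on sparse spaces. arXiv:1207.5554, 2012.

[2] R. Parr, C. Painter-Wakefield, L. Li and M. Littman. Analyzing feature generation for value-function approximation. *ICML*, 2007.

[3] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[4] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

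[5] E. Xia and M. Wainwright. Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces. arXiv:2210.11377, 2022.

[6] S. Tosatto, M. Pirotta, C. D'Eramo and M. Restelli. Boosted fitted Q-iteration. *ICML*, 2017.

[7] M. Ghavamzadeh, A. Lazaric, O. Maillard and R. Munos. LSTD with random projections. *NIPS*, 2010.

[8] D. Brellmann, E. Berthier, D. Filliat and G. Frehse. On double descent in reinforcement learning with LSTD and random features. arXiv:2310.05518, 2023.

[9] G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

[10] J. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.

[11] J. Achiam, E. Knight and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.

[12] Z. Chen, S. Maguluri, S. Shakkottai and K. Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *NeurIPS*, 2020.

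[13] R. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM Journal on Matrix Analysis and Applications*, 2015.

[14] A. Frommer and D. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. *Numerical Algorithms*, 2023.

[15] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[16] A. Berman and R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[17] C. Kwon, P. Ao and D. Thouless. Structure of stochastic dynamics near fixed points. *PNAS*, 2005.
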